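# A Short Proof of the Privacy-Accuracy Trade-off for Link Prediction in Latent Space

Claude

*Autonomous unpublished manuscript*

## Abstract

A private link prediction (LP) algorithm perturbs the ranking produced by a base score. For a latent space graph model, De and Chakrabarti bounded the resulting ranking loss in terms of the score lost to this perturbation. We give a direct proof of their bound, based on one observation: a candidate far beyond the connection radius is outscored by at least $K$ nodes lying between it and the query node. For common neighbors and Adamic-Adar, the proof uses only two small balls and the inequalities of Hoeffding and Jensen. The same balls handle the Jaccard coefficient away from the boundary of the latent space, and a separate argument covers the boundary, which the original proof omits. The exponent on the lost score improves from $1/(KD)$ to $1/D$. We also show that the Adamic-Adar and Jaccard bounds need the normalizations that appear in the original proof but not in its printed statement.

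## 1 Introduction

Link prediction (LP) asks which non-neighbors of a node $u$ should be recommended to it. Three standard heuristics rank them by common neighbors (CN), the Adamic-Adar index (AA) or the Jaccard coefficient (JC) [7]. Such recommendations can reveal the connections of other users, so private LP algorithms randomize them, at some cost in accuracy [8].

De and Chakrabarti [5] measure this cost for their algorithm DPLP, on graphs whose $n$ nodes are random points in a $D$-dimensional ball. Let $\ell$ be the ranking loss of a list of $K$ recommendations, and let $\gamma$ be the expected score lost to randomization. Their main theorem [5, Theorem 6] states that, for each of the three heuristics, with probability at least $1-4K^2\delta$,

$$
\mathbb E[\ell]=O\Big(\big[2K\epsilon+\gamma/n\big]^{\frac1{KD}}\Big),
\qquad
\epsilon=\sqrt{\frac{2\log(2/\delta)}{n}}+\frac{7\log(2/\delta)}{3(n-1)} .
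\tag{1}
$$

### 1.1 Present work

We make the following contributions.

**A proof without the oracle ranking.** The proof in [5] compares every prefix of the private list with the list sorted by true distance. It uses a Cauchy-Schwarz reduction, a concentration estimate for each score, convexity of the inverse of the intersection volume of two balls, and a telescoping inequality for that inverse. We use instead the fact that every candidate is at distance at least $r$, the connection radius. The loss is then controlled by the excess distances over $r$, which can be bounded one node at a time. No volume function is inverted. For CN and AA, the scores are compared by set inclusion and are never estimated.

**Including the boundary.** The computations in [5] treat every connection ball as lying inside the latent space. We treat the model as defined, for all $r$ and $D$. This takes no extra work for CN and AA. For JC it takes the argument of Appendix B.3, which is not needed under the convention of [5].

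**Making the score scale explicit.** For CN we prove (1) as printed. For AA, the lemmas of [5] carry a factor of order $\log n$ inside the bracket. For JC, their concentration step treats the score as $n$ times the usual coefficient. We prove (1) with these two conventions. Without them, (1) is false for any constant independent of $n$ and the privacy level (Proposition 2).

### 1.2 Related work

Sarkar et al. [9] used this model to justify LP heuristics, by estimating the intersection volume of two balls from the number of common neighbors. The argument in [5] extends their method to private rankings, and we know of no other proof of (1). Dani et al. [4] invert the same volume to estimate distances from vertices away from the boundary. Shi and Meyer [10] analyze weighted common neighbor scores in hyperbolic graphs. Neither of these two works concerns private rankings.

Our tools are classical. Identity (5) is Stewart's theorem, and (4) is a standard property of convex bodies (compare [1, Lemma 1]). The flux computation in Case 3 of Appendix B.3 is a special case of Csikós's formula for moving balls [2, 3], and we derive the case we need.

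## 2 Preliminaries

In this section, we first describe the graph model and the scores. We then define the two measures of loss used in [5].

### 2.1 Latent space model and base scores

Let $\Omega\subset\mathbb R^D$ be the closed ball of unit volume centered at the origin, and let $L$ be its diameter. Each of $n\ge3$ nodes $v$ has an independent uniform position $x_v\in\Omega$. Distinct nodes $v,w$ are adjacent if $d_{vw}=\|x_v-x_w\|<r$. We assume $0<r<L$, since otherwise there is almost surely nothing to recommend. We write $B(z,t)$ for the open ball with center $z$ and radius $t$, and put $B_z=B(z,r)$. The letters $c,C$ denote positive constants that depend only on $r$ and $D$ and may change from line to line.

Fix a query node $u$. Its *candidates* are its non-neighbors $v\ne u$. Each base algorithm $\mathcal A$ has a score $s(v)$, to which we attach a scale $N$.

| $\mathcal A$ | $s(v)$ | $N$ |
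|---|---|---|
| CN | $\lvert\mathrm{nbr}(u)\cap\mathrm{nbr}(v)\rvert$ | $n$ |
| AA | $\sum_{w\in\mathrm{nbr}(u)\cap\mathrm{nbr}(v)}1/\log\lvert\mathrm{nbr}(w)\rvert$ | $n/\log n$ |
| JC | $\lvert\mathrm{nbr}(u)\cap\mathrm{nbr}(v)\rvert\,/\,\lvert\mathrm{nbr}(u)\cup\mathrm{nbr}(v)\rvert$, with $0/0=0$ | $1$ |

### 2.2 Ranking loss and lost score

A randomized algorithm $\overline{\mathcal A}$ returns a list $v_1,\dots,v_K$ of distinct candidates. For example, DPLP samples without replacement with weights $\exp(\epsilon_p f(s(v))/2\Delta)$. Here $\epsilon_p$ is the privacy level, and $f$ is a monotone transform with sensitivity $\Delta$.

Let $s_1\ge s_2\ge\cdots$ be the sorted scores of all candidates. The *ranking loss* and the *lost score* are

$$
\ell=\sum_{i<j\le K}\big[d_{uv_i}-d_{uv_j}\big]_+,
\qquad
\gamma=\mathbb E\Big[\sum_{i\le K}s_i-\sum_{i\le K}s(v_i)\Big].
$$

Throughout, $\mathbb E$ averages over the choices of $\overline{\mathcal A}$, with the node positions fixed.

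## 3 Privacy-accuracy trade-off

In this section, we first state the bound and show that its scale cannot be enlarged. We then state the geometric facts behind it.

### 3.1 Absolute trade-off bound

The following theorem is proven in Appendix A.1.

**Theorem 1.** *Let $\mathcal A\in\{\mathrm{CN},\mathrm{AA},\mathrm{JC}\}$, $0<\delta<1$ and $\eta=\sqrt{\log(6n/\delta)/(2(n-2))}$. With probability at least $1-\delta$ over the positions, every randomized list of $K$ distinct candidates satisfies*

$$
\mathbb E[\ell]\le CK^2\Big[\eta+\frac Kn+\frac{\gamma}{KN}\Big]^{\frac1D}.
\tag{2}
$$

*Consequently, with $\epsilon$ as in (1),*

$$
\mathbb E[\ell]\le CK^2\big[2K\epsilon+\gamma/N\big]^{\frac1{KD}}.
\tag{3}
$$

For CN, (3) is exactly (1), with failure probability $\delta$ in place of $4K^2\delta$. For AA, it is (1) with a factor $\log n$ on $\gamma/n$ alone, whereas the lemmas of [5] put such a factor on both terms. For JC, it is (1) for the score $n\,s(v)$, which induces the same ranking.

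The next proposition, proven in Appendix A.2, shows that these normalizations are necessary.

**Proposition 2.** *For each of the three scores, (3) fails if $N$ is replaced by any $N'$ with $N'/N\to\infty$, even when $\overline{\mathcal A}$ is the DPLP sampler with a fixed transform and small $\epsilon_p$. In particular, $N$ cannot be replaced by $n$ for AA or JC.*

### 3.2 Outscoring a distant candidate

In both lemmas below, $x,y\in\Omega$ satisfy $\|x-y\|=r+h$ with $h>0$. They stand for the positions of the query node and of a candidate. The lemmas are proven in Appendix B.

**Lemma 3.** *There are sets $P\subset\Omega\setminus B_x$ and $Q\subset(\Omega\cap B_x)\setminus B_y$, each of volume at least $m=\big(rh/(8L^2)\big)^D$, such that*

$$
B_p\supset(B_x\cap B_y)\cup Q\qquad\text{for every }p\in P .
$$

In words, a node in $P$ is a rival candidate. It keeps every common neighbor of $x$ and $y$, and gains every node in $Q$.

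For JC we must also track the denominator. With $x$ fixed, put

$$
I(y)=\operatorname{vol}(\Omega\cap B_x\cap B_y),\qquad
W(y)=\operatorname{vol}\big(\Omega\cap(B_x\cup B_y)\big),\qquad
J=I/W .
$$

**Lemma 4.** *There is a constant $a=a(r,D)>0$ such that the set $P^*=\{p\in\Omega\setminus B_x: J(p)\ge J(y)+ah^D\}$ has volume at least $ah^D$.*

## 4 Conclusion

The trade-off of De and Chakrabarti follows from comparing each recommended node with the candidates that outscore it. The privacy mechanism enters only through $\gamma$, so the bound holds for all mechanisms at once. For CN and AA, the proof works unchanged in any convex body of unit volume. We have not tried to determine the best exponent in (2).

---

# Appendix

**Roadmap.** Appendix A derives Theorem 1 from Lemmas 3 and 4, and proves Proposition 2. Appendix B proves the two lemmas. For CN and AA, the entire proof consists of A.1 and B.1.

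We use two elementary facts. Shrinking $\Omega$ toward a point $z\in\Omega$ by the factor $t/L$ shows that

$$
\operatorname{vol}(\Omega\cap B(z,t))\ge(t/L)^D\qquad(0<t\le L).
\tag{4}
$$

In particular, $(r/L)^D\le W\le1$. Also, if $p=(1-\lambda)x+\lambda y$ with $0\le\lambda\le1$, then expanding the squares gives

$$
\|z-p\|^2=(1-\lambda)\|z-x\|^2+\lambda\|z-y\|^2-\|p-x\|\,\|p-y\| .
\tag{5}
$$

## A Proofs of the results in Section 3.1

### A.1 Proof of Theorem 1

**Proof sketch.** Write $h_v=d_{uv}-r$ for each candidate $v$. Almost surely $h_v>0$. We show that, with probability at least $1-\delta$, every candidate satisfies

$$
h_v^D\le C\Big(\eta+\frac Kn+\frac{[s_K-s(v)]_+}{N}\Big).
\tag{6}
$$

We then sum this inequality over the list.

*Proof.* **Counting nodes.** To each candidate $v$, with $x=x_u$ and $y=x_v$, attach at most three sets:

- for CN and AA, the sets $P$ and $Q$;
- for JC, the sets $P^*$, $\Omega\cap B_x\cap B_y$ and $\Omega\cap(B_x\cup B_y)$.

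Given $x_u$ and $x_v$, these sets are fixed, and the other $n-2$ positions are independent and uniform. By Hoeffding's inequality [6], the fraction of these positions in a fixed subset of $\Omega$ differs from its volume by more than $\eta$ with probability at most $2e^{-2(n-2)\eta^2}=\delta/(3n)$. So, with probability at least $1-\delta$, all these fractions are within $\eta$ of the volumes. We work on this event.

**Proof of (6) for CN and AA.** Apply Lemma 3 with $h=h_v$. Each of $P$ and $Q$ contains at least $M=(n-2)(m-\eta)$ nodes other than $u$ and $v$. If $M<K$, then $m\le\eta+3K/n$, and (6) follows.

Otherwise $P$ contains at least $K$ candidates. Each is adjacent to all common neighbors of $u$ and $v$, and to at least $M$ further neighbors of $u$. A common neighbor contributes at least $N/n$ to either score, and its contribution does not depend on the candidate. Hence $s_K\ge s(v)+MN/n$. This gives $m\le\eta+3(s_K-s(v))/N$, and (6) follows again.

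**Proof of (6) for JC.** For a candidate $v$, let $\hat I$ and $\hat W$ be the fractions that estimate $I=I(x_v)$ and $W=W(x_v)$. Then $\hat I=s(v)\hat W$ and $0\le s(v)\le1$, so

$$
|s(v)-J(x_v)|=\frac{|s(v)(W-\hat W)+\hat I-I|}{W}\le C\eta .
$$

If $(n-2)(ah_v^D-\eta)<K$, then (6) holds as before. Otherwise $P^*$ contains at least $K$ candidates, by Lemma 4. Applying the last estimate to them and to $v$ gives $s_K\ge s(v)+ah_v^D-C\eta$, which implies (6).

**Summing over the list.** Since the $v_i$ are distinct, $\sum_i[s(v_i)-s_K]_+\le\sum_{i\le K}(s_i-s_K)$. Subtracting $\sum_i(s(v_i)-s_K)$ from both sides and taking expectations gives

$$
\mathbb E\sum_i[s_K-s(v_i)]_+\le\gamma .
$$

Every candidate is at distance at least $r$, so $[d_{uv_i}-d_{uv_j}]_+\le h_{v_i}$. By Jensen's inequality and (6),

$$
\mathbb E[\ell]\le K\,\mathbb E\sum_i h_{v_i}
\le K^2\Big[\frac1K\,\mathbb E\sum_i h_{v_i}^D\Big]^{\frac1D}
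\le CK^2\Big[\eta+\frac Kn+\frac\gamma{KN}\Big]^{\frac1D}.
$$

This is (2).

**Deducing (3).** Put $X=2K\epsilon+\gamma/N$. If $K=1$, then $\ell=0$. If $X\ge1$, the bound $\ell\le K^2L$ suffices. So let $K\ge2$ and $X<1$. Since $n-2\ge n/3$ and $\log(3n)\le\frac43\sqrt n$,

$$
\eta^2\le\frac2{\sqrt n}+\frac{3\log(2/\delta)}{2n}\le2\epsilon\le X .
$$

Also $K/n+\gamma/(KN)\le X$. Thus the bracket in (2) is at most $2X^{1/2}\le2X^{1/K}$, which proves (3). ∎

### A.2 Proof of Proposition 2

*Proof.* Take $D=1$, $r=1/10$, $K=2$ and $\delta=1/32$. Cut $\Omega$ into ten equal cells. With probability tending to one, each cell holds at least $n/20+1$ nodes. Then every degree is at least $n/20$, so all scores are $O(N)$ and $\gamma=O(N)$. Hence $2K\epsilon+\gamma/N'\to0$.

There are at least five cells on one side of the cell of $u$. Nodes in the second and the fifth of these are candidates, and their distances from $u$ differ by at least $1/10$. A uniformly random list takes $v_1$ from the fifth cell and $v_2$ from the second with probability at least $1/400$. Its expected loss is therefore at least $1/4000$.

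For a fixed graph and transform, the DPLP list converges to the uniform one as $\epsilon_p\to0$. There are finitely many graphs on $n$ nodes, so for $\epsilon_p$ small enough in terms of $n$, its expected loss also stays bounded away from zero. ∎

## B Auxiliary lemmas

### B.1 Proof of Lemma 3

*Proof.* Let $k=rh/L\le\min(r,h)$. Let $p_0$ and $q_0$ be the points of the segment $xy$ at distances $r+k/2$ and $3k/4$ from $x$. Put

$$
P=\Omega\cap B(p_0,k/8),\qquad Q=\Omega\cap B(q_0,k/8).
$$

By (4), both sets have volume at least $m$. By the triangle inequality, $P$ misses $B_x$ and $Q\subset B_x\setminus B_y$. Since $\|p_0-q_0\|=r-k/4$, we also have $Q\subset B_p$ for all $p\in P$.

Finally, let $z\in B_x\cap B_y$. Since $\|p_0-x\|\ge r$ and $\|p_0-y\|\ge k/2$, identity (5) gives

$$
\|z-p_0\|^2<r^2-rk/2<(r-k/4)^2 .
$$

Hence $z\in B_p$ for all $p\in P$. ∎

### B.2 Proof of Lemma 4 away from the boundary

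Write $Z(y)=\operatorname{vol}(\Omega\cap B_y)$, so that $W(y)=Z(x)+Z(y)-I(y)$. Lemma 3 gives $I(p)\ge I(y)+m$ for $p\in P$. Therefore

$$
p\in P\ \text{ and }\ W(p)\le W(y)\quad\Longrightarrow\quad J(p)\ge J(y)+m .
\tag{7}
$$

If $B_y\subset\Omega$, then $Z(p)\le Z(y)$, so (7) applies to all of $P$ and proves the lemma. Under the convention of [5], nothing more is needed.

### B.3 Proof of Lemma 4 in general

*Proof.* Put $d=\|x-y\|$. The set $P$ settles three further cases.

- If $W(y)=1$, then (7) applies.
- If $D=1$ and $d<2r$, then $B_p\subset B_x\cup B_y$ for $p\in P$, and (7) applies.
- We have $J\ge m$ on $P$, while $J(y)$ tends to zero uniformly as $d\uparrow2r$ and vanishes for $d\ge2r$. So there is a constant $d_0\in(r,2r)$ such that $J\ge J(y)+m/2$ on $P$ whenever $d\ge d_0$.

We may thus assume $D\ge2$ and $r<d\le d_0$.

**Claim.** *There is $c_0=c_0(r,D)>0$ with the following property. If $r<d\le d_0$ and $W(y)<1$, then $y$ can be moved within $\Omega$ so that $d$ decreases by any sufficiently small $t>0$ and $J$ increases by at least $c_0t$.*

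**The claim implies the lemma.** Consider the points $y_1\in\Omega$ whose distance $d_1$ from $x$ satisfies

$$
r+h/2\le d_1\le d,\qquad J(y_1)\ge J(y)+c_0(d-d_1).
$$

They form a compact set containing $y$. Choose one with $d_1$ minimal. If $W(y_1)=1$, then (7) for the pair $x,y_1$ gives a set of volume at least $2^{-D}m$ on which $J\ge J(y)+2^{-D}m$, as required.

Otherwise the claim forces $d_1=r+h/2$, so $J(y_1)\ge J(y)+c_0h/2$. The functions $I$ and $W$ are $C$-Lipschitz and $W\ge c$, so $J$ is $C$-Lipschitz. Hence, for a small $c\le1/2$, the set $\Omega\cap B(y_1,ch)$ misses $B_x$, and $J\ge J(y)+c_0h/4$ on it. The lemma follows from (4) and $h\le L$.

**Proof of the claim.** Consider the spherical caps $S=\partial B_y\cap\Omega$ and $T=\partial B_y\cap B_x$. The center $o$ of the cap $T$ lies on the segment $xy$, so $o\in S$. The *rim* $\partial B_x\cap\partial B_y$ bounds a disk $F$ in the hyperplane bisecting $xy$. The radius of $F$ is $\rho=\sqrt{r^2-d^2/4}\ge c$.

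The rim meets $\Omega$. Otherwise $S$, which is connected and contains $o$, would lie in $B_x$. Likewise $\partial B_x\cap\Omega$ would lie in $B_y$. Then $\Omega\cap(B_x\cup B_y)$ would be both open and closed in $\Omega$, forcing $W(y)=1$.

Thus $S$ contains the center and a boundary point of $T$, so its angular radius is at least half that of $T$. It therefore contains a cap of exactly that half radius which includes $o$. This smaller cap lies in the closure of $T$. Hence $\operatorname{area}(S\cap T)\ge c_1$ for some $c_1=c_1(r,D)>0$. Fix $\theta=\theta(r,D)>0$ so small that, for all $d\in[r,d_0]$, the band $\{z\in\partial B_y: r\le\|z-x\|\le r+\theta\}$ has area at most $c_1/4$.

We move $y$ so that $d$ decreases at unit speed, and show that $J'\ge c$. The derivatives $I'$, $Z'$ and $W'$ are the outward fluxes of the velocity of $y$ through $S\cap T$, $S$ and $S\setminus T$, respectively. By the quotient rule,

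$$
WJ'=I'-JW',\qquad W^2J'=\big(Z(x)+Z(y)\big)I'-IZ' .
\tag{8}
$$

*Case 1: $d=\big|\|x\|-\|y\|\big|$.* Move $y$ straight toward $x$. Since $d>r$, one of $B_x,B_y$ lies inside $\Omega$. Writing $\omega_j$ for the volume of the unit $j$-ball, we get

$$
Z(x)+Z(y)\ge\omega_Dr^D,\qquad I'=\omega_{D-1}\rho^{D-1},\qquad Z'\le\omega_{D-1}r^{D-1}.
$$

Let $b=r-d/2\le r/2$, so that $\rho^2=b(b+d)$. The cross-section of $B_x\cap B_y$ at distance $t\le b$ from $F$ has squared radius $\rho^2-td-t^2\le\rho^2(1-t^2/b^2)$. So $B_x\cap B_y$ lies in an ellipsoid of volume $\omega_D\rho^{D-1}b$, and $I\le\omega_D\rho^{D-1}r/2$. Now (8) gives

$$
W^2J'\ge\tfrac12\,\omega_D\,\omega_{D-1}\,r^D\rho^{D-1}\ge c .
$$

*Case 2: every point of $S$ is within $r+\theta$ of $x$.* Again move $y$ straight toward $x$. On $T$, the normal component of the velocity is at least $d/(2r)\ge1/2$, so $I'\ge c_1/2$. The set $S\setminus T$ lies in the band, so $W'\le c_1/4$. By (8), $WJ'\ge c_1/4$.

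*Case 3: neither of the above holds.* Then $x$ and $y$ are nonzero, and the angle between them is positive. Rotate $y$ about the origin toward $x$, in a plane containing all three points. This decreases $d$ and keeps $Z(y)$ fixed. The cap $S$ rotates rigidly. So, at all small positive rotation angles, $S$ still contains a point $z$ with $\|z-x\|>r+\theta$, and $0,x,y$ are not collinear. It suffices to bound $J'$ at these angles.

We have $S=\partial B_y\cap H$ for the half-space

$$
H=\{w:\|w\|^2-L^2/4\le\|w-y\|^2-r^2\},
$$

whose normal is $y$. Apply the divergence theorem to the velocity of $y$, viewed as a constant field, on the part of $B_y\cap H$ lying on the side of $F$ that contains $x$. The velocity is parallel to $\partial H$ and has component $1$ in the direction of $x-y$. Hence

$$
I'=\operatorname{area}(F\cap H).
$$

The points $o$ and $z$ lie on opposite sides of the bisecting hyperplane, at distances at least $r-d_0/2$ and $\theta/2$ from it. So the chord $oz$, which lies in $H$, crosses $F$ at a point $w$. By (5),

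$$
r^2-\|w-y\|^2=\|w-o\|\,\|w-z\|\ge c .
$$

Thus $F$ contains a disk of radius $c$ about $w$, and at least half of this disk lies in $H$. Since $Z'=0$, (8) gives $J'\ge I'\ge c$. This proves the claim and the lemma. ∎
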